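# A Short Proof of the Vertex Cover Reduction for Multi-period Fuel Management

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multi-period Vertex Cover, Fuel Management, Polynomial Approximation, Periodic Solutions, Double Counting.

**Abstract:** In Zero Risk Fuel Treatment Scheduling, the vertices of a graph grow old unless they are treated, and two adjacent vertices must never be old together during $T$ periods. For constant treatment costs, Demange and Tanasescu showed that a $\rho$-approximation for MIN WEIGHTED VERTEX COVER on a hereditary class yields a $\frac{T+a}{T-\ell}\rho$-approximation for this problem on the same class, when $T>\ell$. Here $a$ is the largest initial age, and $\ell$ is the largest gap between the initial age of a vertex and the age at which it becomes old. Their proof brings an optimal schedule to a normal form and then distributes its cost over a nested sequence of subgraphs. We obtain the same ratio by one double count, which applies to any feasible schedule as it stands. The class need not be hereditary.

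## 1 INTRODUCTION

Burning or harvesting selected cells of a landscape limits the spread of wildfires, but only until the vegetation has grown back. Treatments must therefore be planned over many years. A mixed integer model for this task, with a budget for each period, was proposed in (Minas et al., 2014). That version is strongly NP-hard even on paths (Della Croce et al., 2020). Covering problems in which purchases expire have also been studied under the name of *leasing* (see, e.g., (Anthony and Gupta, 2007; Markarian and Meyer auf der Heide, 2019)).

The version considered here, $ZFTS$, has no budgets and asks for a cheapest schedule that never leaves two adjacent cells old. It was introduced in (Demange and Tanasescu, 2016), whose main result, Proposition 4, reduces it to MIN WEIGHTED VERTEX COVER when costs are constant. Their proof, the only one we know of, has three steps.

1. An optimal schedule is modified repeatedly until it treats only old cells, and an auxiliary measure shows that this process ends.
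2. The cost of the resulting schedule is distributed over a set of cell-period pairs.
3. The layers of this set are shown to cover a nested sequence of induced subgraphs, and their weights are added up.

We keep two ideas from that work: treating one fixed vertex cover periodically, and adding up one vertex cover inequality per period. The normal form, the set of pairs and the subgraphs are not needed. We weight each cell by the exact cost of keeping it young, so that the weight of a cover equals the cost of its schedule. We then compare this cover directly with the sets of young cells of an arbitrary feasible schedule.

## 2 THE MODEL

An instance of *Zero Risk Fuel Treatment Scheduling* ($ZFTS$) with constant treatment costs consists of:

- a graph $G=(I,E)$, whose vertices are called *cells*;
- a number $T\geq 1$ of periods;
- for each cell $i$, an integer threshold $o_i\geq 1$ given by its vegetation type, an initial age $a_i\in\{0,\dots,o_i\}$ and a treatment cost $c_i\geq 0$.

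We write
$$a=\max_{i\in I}a_i,\qquad o=\max_{i\in I}o_i,\qquad \ell=\max_{i\in I}(o_i-a_i).$$

A *schedule* $S$ specifies the cells treated in each period $t=1,\dots,T$. During a period, the age of a treated cell drops to $0$, and the age of any other cell $i$ grows by one, up to the limit $o_i$. Cell $i$ is *old* in period $t$ if it ends this period with age $o_i$, and *young* otherwise. A schedule is *feasible* if no two adjacent cells are old in the same period. If $S$ treats cell $i$ exactly $n_i$ times, its cost is $c(S)=\sum_i n_ic_i$. We look for a feasible schedule of minimum cost.

Without treatment, cell $i$ is old from period $f_i=\max(1,o_i-a_i)$ onwards. The ageing rule can thus be restated as follows:
$$i \text{ is young in period } t\iff t<f_i\ \text{ or }\ i\text{ is treated in one of the periods } t-o_i+1,\dots,t. \tag{1}$$

In their proof of Proposition 4, Demange and Tanasescu count an untreated cell as old from period $f_i=o_i-a_i+1$ instead. To cover both conventions, we assume from now on only Relation 1, with positive integers $f_i$ such that
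$$o_i-a_i\;\leq\; f_i\;\leq\; o_i-a_i+1. \tag{2}$$

### 2.1 Graph and Approximation Notations

A *vertex cover* of $G$ is a set of vertices meeting every edge. Given weights $\omega_i\geq 0$, MIN WEIGHTED VERTEX COVER asks for a vertex cover $K$ minimising $\omega(K)=\sum_{i\in K}\omega_i$. A *$\rho$-approximation* is a polynomial-time algorithm that returns a feasible solution whose value is at most $\rho$ times that of every feasible solution.

## 3 A COUNTING APPROACH FOR $ZFTS$

We first describe the algorithm. Proposition 1 then recovers two particular cases studied in (Demange and Tanasescu, 2016). Proposition 2 is their main result, and its proof does not use Proposition 1.

By Relation 1, treating cell $i$ in the periods $f_i,\ f_i+o_i,\ f_i+2o_i,\dots$ keeps it young at all times. Up to period $T$, the number of these treatments is
$$m_i=\left\lfloor\frac{T+o_i-f_i}{o_i}\right\rfloor\leq\frac{T+a_i}{o_i}, \tag{3}$$
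where the inequality comes from Relation 2. The algorithm is the following.

> Give each cell $i$ the weight $\omega_i=m_ic_i$, compute a $\rho$-approximate vertex cover $K$ of $G$ for these weights, and keep the cells of $K$ young as above.

The resulting schedule is feasible because $K$ meets every edge, and its cost is exactly $\omega(K)$. It consists of one arithmetic progression of dates for each cell of $K$, and is obtained in polynomial time.

Now let $S$ be any feasible schedule. Let $n_i$ be the number of times it treats cell $i$, and let $Y_t$ be its set of young cells in period $t$. Feasibility means that each $Y_t$ is a vertex cover of $G$, so
$$\omega(K)\leq\rho\,\omega(Y_t),\qquad t=1,\dots,T. \tag{4}$$

**Proposition 1.** *Let $\mathcal C$ be a class of graphs on which* MIN WEIGHTED VERTEX COVER *has a $\rho$-approximation. For $ZFTS$ on $\mathcal C$ with constant treatment costs, the algorithm guarantees:*

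1. *the ratio $\rho$, if $T\leq o_i$ for all $i$;*
2. *the ratio $\frac{\lceil T/o\rceil}{\lfloor T/o\rfloor}\rho$, if $f_i\leq o_i=o\leq T$ for all $i$. (The condition $f_i\leq o_i$ is automatic when $f_i=\max(1,o_i-a_i)$.)*

*Proof.* In the first case $m_i\leq 1$ for all $i$. A cell $i\in Y_T$ with $m_i=1$ has $f_i\leq T$, so $n_i\geq1$ by Relation 1. Hence $\omega(Y_T)\leq c(S)$, and we apply Relation 4 with $t=T$.

In the second case $m_i\leq\lceil T/o\rceil$. Put $q=\lfloor T/o\rfloor$. By Relation 1, cell $i$ lies in at most $n_i$ of the sets $Y_o,Y_{2o},\dots,Y_{qo}$. Summing Relation 4 over these periods gives $q\,\omega(K)\leq\rho\sum_i n_im_ic_i\leq\rho\lceil T/o\rceil c(S)$. ☐

We turn to the general case.

**Proposition 2 (main result).** *Let $\mathcal C$ be a class of graphs on which* MIN WEIGHTED VERTEX COVER *has a $\rho$-approximation. Then $ZFTS$ on $\mathcal C$, with constant treatment costs, any number of vegetation types and $T>\ell$, has a polynomial-time algorithm with approximation ratio*
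$$\frac{T+a}{T-\ell}\,\rho .$$
*For $T>o$, this ratio is at most $\left(1+\frac{2o}{T-o}\right)\rho$.*

*Proof.* For $t>\ell$, Relation 2 gives $t\geq f_i$ for every cell $i$. By Relation 1, cell $i$ is then young only as the result of a treatment, and each treatment accounts for at most $o_i$ periods. So $i$ lies in at most $n_io_i$ of the sets $Y_{\ell+1},\dots,Y_T$. Using in turn Relation 4, this count and Relation 3, we get
$$(T-\ell)\,\omega(K)\;\leq\;\rho\sum_{t=\ell+1}^{T}\omega(Y_t)\;\leq\;\rho\sum_{i\in I}n_io_i\cdot m_ic_i\;\leq\;\rho\,(T+a)\,c(S).$$
This is the first claim. The second follows from $a\leq o$ and $\ell\leq o$. ☐

No normal form is needed because the proof only bounds the number of young periods from above. A treatment that comes too early, or overlaps another one, cannot violate such a bound.

**Remark 1.** *The original statement gives both bounds under the single condition $T\geq\ell$. The first is undefined for $T=\ell$, and the second is undefined or negative for $T\leq o$. Proposition 2 therefore covers the whole range in which each bound is meaningful.*

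**Remark 2.** *The count also applies to the weights $\omega_i=c_i/o_i$ of (Demange and Tanasescu, 2016), for which it reads $(T-\ell)\,\omega(K)\leq\rho\,c(S)$. By Relation 3, keeping $K$ young costs at most $(T+\max_{i\in K}a_i)\,\omega(K)$. This recovers their refinement in which $a$ is replaced by the largest initial age in the computed cover.*

**Remark 3.** *The constraints in (Della Croce et al., 2020) have the form of Relation 1, but a treatment lasts $p_i=o_i+1$ periods and $f_i=o_i-a_i+1$. Proposition 2 holds for this convention too, with the same $a$ and $\ell$. Indeed $f_i\leq\ell+1$ and $p_i-f_i=a_i$, so it suffices to write $p_i$ for $o_i$ in Relations 1 and 3, in the algorithm and in the count.*

MIN WEIGHTED VERTEX COVER is solvable in polynomial time in bipartite graphs, by a minimum cut, and in chordal graphs (Frank, 1976). In planar graphs, the method of (Baker, 1994) gives a $(1+\varepsilon)$-approximation for every fixed $\varepsilon>0$. Proposition 2 thus yields the asymptotic results of Demange and Tanasescu for these classes.

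**Corollary 1.** *Fix $\varepsilon>0$. For constant treatment costs and $T\geq(1+2/\varepsilon)\,o$, a periodic solution of $ZFTS$ can be computed in polynomial time within the ratio:*

1. *$1+\varepsilon$ in bipartite graphs and in chordal graphs;*
2. *$(1+\varepsilon)^2$ in planar graphs.*

## 4 DISCUSSION AND FUTURE DIRECTIONS

The only property of vertex covers used in Propositions 1 and 2 is that a superset of a cover is a cover. Suppose instead that the young cells must form, in each period, a member of some family $\mathcal F$ of subsets of $I$ that is closed under taking supersets. For constant costs and $T>\ell$, the same proof turns a $\rho$-approximation for finding a minimum-weight member of $\mathcal F$ into a $\frac{T+a}{T-\ell}\rho$-approximation for the scheduling problem. One example is the requirement that every connected component of old cells have at most $k$ cells. This extension, based on graph fragmentation (Edwards and Farr, 2001), was suggested in (Demange and Tanasescu, 2016).

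The argument does rely on constant costs and on the absence of budgets. With budgets, the periodic schedule may place too many treatments in one period. It would be interesting to know when staggering the first treatments is enough to avoid this.

## REFERENCES

Anthony, B. M. and Gupta, A. (2007). Infrastructure leasing problems. In *Integer Programming and Combinatorial Optimization (IPCO 2007)*, pages 424–438. Springer.

Baker, B. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, 41(1):153–180.

Della Croce, F., Ghirardi, M., and Scatamacchia, R. (2020). An improved solution approach for the Budget constrained Fuel Treatment Scheduling problem. arXiv:2005.06225. Journal version in *Computers & Industrial Engineering*, 168:108139, 2022.

Demange, M. and Tanasescu, C. (2016). A multi-period vertex cover problem and application to fuel management. In *Proceedings of ICORES 2016*, pages 51–57. SciTePress.

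Edwards, K. J. and Farr, G. E. (2001). Fragmentability of graphs. *Journal of Combinatorial Theory, Series B*, 82:30–37.

Frank, A. (1976). Some polynomial algorithms for certain graphs and hypergraphs. In *Proceedings of the Fifth British Combinatorial Conference*, pages 211–226.

Markarian, C. and Meyer auf der Heide, F. (2019). Online algorithms for leasing vertex cover and leasing non-metric facility location. In *Proceedings of ICORES 2019*. SciTePress.

Minas, J., Hearne, J., and Martell, D. (2014). A spatial optimisation model for multi-period landscape level fuel management to mitigate wildfire impacts. *European Journal of Operational Research*, 232(2):412–422.
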